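# A SHORT PROOF OF THE ERROR ESTIMATE FOR THE REGULARIZED CONDITIONAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

We give a short proof, with the original constants, of the estimate of Dmitriev, Dontchev and Veliov for the regularized conditional gradient method with computational errors. The functional is smooth, convex, and strongly convex in the control. We state two conditions which the original proof uses tacitly and without which the estimate fails: the assumptions hold at the computed states, and each new iterate is no worse than the result of the line search. One midpoint inequality separates the state error from the step and bounds its contribution by a multiple of its square. The application to singularly perturbed linear systems with a stable fast part is proved as well.

**1.** Dmitriev, Dontchev and Veliov [1] added a quadratic term to the auxiliary problem of the conditional gradient method [2], in a way related to Barnes [3]. Their main result says that, under strong convexity, this method converges geometrically and does not accumulate computational errors. Their proof inserts the inexact state into a quadratic remainder, which must then be expanded, with the mixed terms bounded through the sizes of the control and state sets. We keep their trial step and their comparison of the auxiliary problem with the original one, but we use convexity to split the step before estimating it. No mixed terms arise, and the resulting bound needs neither boundedness nor reflexivity nor existence of minimizers.

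The idea of doubling a Lipschitz constant in exchange for a squared error, and that of linearizing at a shifted point, appear in Devolder, Glineur and Nesterov [4, 5]. Related recurrences for inexact auxiliary problems, in Euclidean space and without state errors, are given by Lee and Wright [6] and Pokutta [7, Proposition 4.2]. Part 2 contains the proof of the main estimate and uses no outside result. Parts 3 and 4 supply the application to optimal control, whose proofs are largely omitted in [1].

**2.** Let $B_x$, $B_u$ be normed spaces, $\mathscr L:B_u\to B_x$ a bounded linear operator, $b\in B_x$, and $U\subset B_u$ a convex set with more than one point. We write $p=(x,u)$, $\|p\|=\|x\|+\|u\|$, and call $p$ *admissible* if $u\in U$ and $x=\mathscr Lu+b$.

Let $X\supset\mathscr LU+b$ be convex. Suppose that on $X\times U$ the functional $J$ is Fréchet differentiable, that $J'_x$ and $J'_u$ are Lipschitz with constants $L_x$ and $L_u$, and that for some $\mu_0>0$

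$$J(p')\ge J(p)+\langle J'(p),p'-p\rangle+\mu_0\|u'-u\|^2. \tag{1}$$

Then $J$ is convex there, and its infimum $\hat J$ over the admissible pairs is finite. Integration of $J'$ along a segment in $X\times U$ gives

$$J(p+(\xi,v))\le J(p)+\langle J'(p),(\xi,v)\rangle+\tfrac12(L_x\|\xi\|+L_u\|v\|)(\|\xi\|+\|v\|). \tag{2}$$

Fix $\mu\in(0,\mu_0)$ and put

$$L=(L_x\|\mathscr L\|+L_u)(1+\|\mathscr L\|),\qquad \alpha=\mu/L,\qquad q=1-\alpha .$$

Comparing (1) and (2) for $\xi=0$, $v\ne0$, we get $2\mu_0\le L_u$. Hence $\alpha<1/2$.

The auxiliary functional at the iterate $p_k=(x_k,u_k)$ is

$$J_k(p)=\langle J'(p_k),p-p_k\rangle+\mu\|u-u_k\|^2 .$$

A run of the method with errors $\delta,\Delta\ge0$ consists of points $p_k$ and $\bar p_k=(\bar x_k,\bar u_k)$ of $X\times U$, $k\ge0$, such that

$$\|x_k-\mathscr Lu_k-b\|\le\delta,\qquad \|\bar x_k-\mathscr L\bar u_k-b\|\le\delta, \tag{3}$$

$$J_k(\bar p_k)\le J_k(p)+\Delta\quad\text{for all admissible }p, \tag{4}$$

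$$J(p_{k+1})\le J(p_k+\lambda(\bar p_k-p_k))\quad\text{for all }\lambda\in[0,1]. \tag{5}$$

Denote $h_k=J(p_k)-\hat J$. For bounded $U$ let $D_u=\sup_U\|u\|$ and $D_x=\sup_U\|\mathscr Lu+b\|$. The main theorem of [1] is the estimate

$$h_k\le q^kh_0+\Delta+\alpha E,\qquad E=\delta\bigl(L_x(2\delta+2D_x+D_u)+L_uD_u\bigr). \tag{6}$$

Remark. In [1] the assumptions are made for $X=\mathscr LU+b$. Neither (5) nor the condition $x_k,\bar x_k\in X$ is stated there, but the proof uses both. The examples at the end of this part show that neither can be dropped.

Lemma 1. *Let $p$ and $p+2(\xi,v)$ lie in $X\times U$, and let $\|\xi\|\le\|\mathscr L\|\|v\|+\rho$ with $\rho\ge0$. Then*

$$J(p+(\xi,v))\le J(p)+\langle J'(p),(\xi,v)\rangle+L\|v\|^2+L_x\rho^2 .$$

Proof. Choose $\theta\in[0,1]$ with $\|\theta\xi\|\le\|\mathscr L\|\|v\|$ and $\|(1-\theta)\xi\|\le\rho$. Then $p+(\xi,v)$ is the midpoint of $p+2(\theta\xi,v)$ and $p+2((1-\theta)\xi,0)$, both of which lie in $X\times U$. At these two points the last term of (2) is at most $2L\|v\|^2$ and $2L_x\rho^2$, respectively. Average the two inequalities and use the convexity of $J$. ∎

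Theorem 1. *Under the above assumptions, every run* (3)–(5) *in $X\times U$ satisfies*

$$h_k\le q^kh_0+\Delta+4\alpha L_x\delta^2. \tag{7}$$

*For bounded $U$, estimate* (6) *holds if $X=\mathscr LU+b$, as in* [1], *and also for any $X$ if $\delta\le D_x$.*

Proof. Let $(\xi,v)=\bar p_k-p_k$. By (3),

$$\|\xi\|\le\|\mathscr L\|\|v\|+2\delta. \tag{8}$$

Since $2\alpha<1$, Lemma 1 applies at $p_k$ to the increment $\alpha(\xi,v)$ with $\rho=2\alpha\delta$. Together with (5) and $\alpha L=\mu$, it gives

$$h_{k+1}\le h_k+\alpha J_k(\bar p_k)+4\alpha^2L_x\delta^2 .$$

By (1), $J_k(p)\le J(p)-J(p_k)$ for admissible $p$, so $J_k(\bar p_k)\le\Delta-h_k$ by (4). Thus $h_{k+1}\le qh_k+\alpha(\Delta+4\alpha L_x\delta^2)$, and (7) follows because $\alpha\sum_{j\ge0}q^j=1$.

If $\delta\le D_x$, then $4L_x\delta^2\le E$, which yields (6). If $X=\mathscr LU+b$, then $\|\xi\|\le2D_x$. Hence (8), and with it (7), holds with $\min\{\delta,D_x\}$ in place of $\delta$, and (6) follows again. ∎

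This completes the proof in the setting of [1]. For comparison, inserting (8) directly into (2) and expanding term by term gives (6) only with $2D_x$, $2D_u$ in place of $D_x$, $D_u$.

One case outside that setting remains: $X$ is larger than $\mathscr LU+b$, and $\delta$ exceeds the norm of every admissible state. The same lemma, applied at a shifted point, covers it.

Proposition 1. *For bounded $U$, every run* (3)–(5) *in $X\times U$ satisfies* (6), *with no further restriction on $X$ or $\delta$.*

Proof. By (8) there is $e=\theta\xi$, $\theta\in[0,1]$, with $\|e\|\le\delta$ and $\|\xi-e\|\le\|\mathscr L\|\|v\|+\delta$. Put $\tilde p=(x_k+\alpha e,u_k)$ and $l(\cdot)=J(\tilde p)+\langle J'(\tilde p),\cdot-\tilde p\rangle$, and let $p$ be admissible. Apply Lemma 1 at $\tilde p$ to $\alpha(\xi-e,v)$ with $\rho=\alpha\delta$. Using (5), then (1) at $\tilde p$, and then (4), we obtain

$$\begin{aligned}
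J(p_{k+1})&\le q\,l(p_k)+\alpha\bigl[l(\bar p_k)+\mu\|v\|^2+\alpha L_x\delta^2\bigr]\\
&\le qJ(p_k)+\alpha\bigl[J(p)-\mu\|u-u_k\|^2+\langle J'(\tilde p),\bar p_k-p\rangle+\mu\|v\|^2+\alpha L_x\delta^2\bigr]\\
&\le qJ(p_k)+\alpha\bigl[J(p)+\Delta+\langle J'(\tilde p)-J'(p_k),\bar p_k-p\rangle+\alpha L_x\delta^2\bigr].
\end{aligned}$$

The $x$-part of the last pairing is at most $\alpha\delta L_x(\delta+2D_x)$. The $u$-part equals $\langle\phi'(u_k),\bar u_k-u\rangle$, where

$$\phi(w)=J(x_k+\alpha e,w)-J(x_k,w)=\int_0^1\langle J'_x(x_k+t\alpha e,w),\alpha e\rangle\,dt .$$

This function is Lipschitz on $U$ with constant $\alpha\delta L_x$. Comparing its values at $u_k+t(\bar u_k-u_k)$ and $u_k+t(u-u_k)$ as $t\downarrow0$, we bound the $u$-part by $2\alpha\delta L_xD_u$. The Lipschitz continuity of $J'_u$ bounds it by $2\alpha\delta L_uD_u$, so it is at most $\alpha\delta(L_x+L_u)D_u$. Taking the infimum over $p$ gives $h_{k+1}\le qh_k+\alpha(\Delta+\alpha E)$, and hence (6). ∎

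For the examples announced in the Remark, take $B_x=B_u=R$, $U=[0,1]$, $b=0$, $X=\mathscr LU$, $\mu=u_0=1/2$, $\delta=1$, $\Delta=0$. In both examples $\mu_0=1$, $L_x=0$, $L_u=2$ and $\hat J=0$.

First let $\mathscr Lu=u$, $J=x+u^2$, $x_0=1/2$. Without (5) one may take $x_1=1$. Then $h_1\ge1$, whereas (6) would give $h_1\le29/32$.

Next let $\mathscr L=0$, $J=4\sin^2(\pi x/2)+u^2$, and take $x_0=\bar x_0=x_1=1\notin X$. Since $J'_x(p_0)=0$, exact minimization in $u$ and exact line search satisfy (3)–(5). Here $h_1\ge4$, whereas (6) would give $h_1\le59/16$.

**3.** We turn to the system

$$\begin{aligned}
\dot y&=A_1(t)y+A_2(t)z+\varphi_1(t),& y(0)&=y^\circ\in R^n,\\
\varepsilon\dot z&=\varepsilon A_3(t)y+A_4(t)z+\varphi_2(t),& z(0)&=z^\circ\in R^m,
\end{aligned} \tag{9}$$

on $[0,1]$. The matrices are continuous, and the spectrum of each $A_4(t)$ lies in the open left half-plane. We use one classical fact ([8]; see also [1, (6)]): there are $\sigma_0,\sigma>0$ such that, for all small $\varepsilon>0$, the transition matrix of $\varepsilon\dot z=A_4(t)z$ satisfies

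$$\|Z_\varepsilon(t,\tau)\|\le\sigma_0e^{-\sigma(t-\tau)/\varepsilon},\qquad 0\le\tau\le t\le1 .$$

The procedure of Dmitriev [9] starts from a continuous function $y^{(0)}$. It finds $z^{(j)}$ from the second equation with $y=y^{(j)}$, and then $y^{(j+1)}$ from the first with $z=z^{(j)}$. Below, $\|\cdot\|_s$ is the norm of $L_s[0,1]$, and $c$ denotes various constants independent of $\varepsilon$.

Lemma 2. *For small $\varepsilon$, $s\in\{2,\infty\}$ and $i\ge0$, with $c$ depending only on the matrices,*

$$\|y\|_\infty+\|z\|_s+\varepsilon^{1/2}\|z\|_\infty\le c\bigl(|y^\circ|+|z^\circ|+\|\varphi_1\|_s+\|\varphi_2\|_s\bigr),$$

$$\|y^{(i)}-y\|_\infty+\varepsilon^{-1}\|z^{(i)}-z\|_\infty\le c\,(c\varepsilon)^i\|y^{(0)}-y\|_\infty .$$

Proof. Gronwall's inequality for the first equation gives

$$\|y\|_\infty\le c\bigl(|y^\circ|+\|\varphi_1\|_s+\|z\|_s\bigr).$$

The kernel $\varepsilon^{-1}e^{-\sigma t/\varepsilon}$ has $L_1$ norm at most $c$ and $L_2$ norm at most $c\varepsilon^{-1/2}$. Hence the Cauchy formula for the second equation and Young's convolution inequality give

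$$\|z\|_s+\varepsilon^{1/2}\|z\|_\infty\le c\bigl(|z^\circ|+\|\varphi_2\|_s+\varepsilon\|y\|_\infty\bigr).$$

For small $\varepsilon$ these two inequalities imply the first claim. Applied to differences with $s=\infty$, they read $\|y^{(j+1)}-y\|_\infty\le c\|z^{(j)}-z\|_\infty$ and $\|z^{(j)}-z\|_\infty\le c\varepsilon\|y^{(j)}-y\|_\infty$. This proves the second claim. ∎

**4.** Let $x=(y,z)$ be governed by (9) with $\varphi_j=B_j(t)u(t)$, where $B_1$, $B_2$ are continuous. We minimize

$$J(x,u)=g(x(1))+\int_0^1f(x(t),u(t),t)\,dt$$

over the set $U\subset L_2$ of controls with values in a compact convex set $V\subset R^r$ with more than one point. As in [1], $g$ is convex with a Lipschitz derivative, and $f$, $f'_x$, $f'_u$ are continuous. Uniformly in $t$, the derivatives $f'_x$, $f'_u$ are Lipschitz in $(x,u)$ and $f(\cdot,\cdot,t)$ satisfies (1).

The adjoint system at $p_k$, with the derivatives of $f$ and $g$ evaluated along $p_k$, is

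$$\begin{aligned}
\dot\zeta&=-A_1^T\zeta-\varepsilon A_3^T\eta-f'_y,&\zeta(1)&=g'_y,\\
\varepsilon\dot\eta&=-A_2^T\zeta-A_4^T\eta-f'_z,&\eta(1)&=g'_z/\varepsilon .
\end{aligned} \tag{10}$$

Integrating the derivative of $\zeta^Ty+\varepsilon\eta^Tz$, we find that on admissible pairs

$$J_k(x,u)=\mathrm{const}+\int_0^1\bigl[(f'_u+B_1^T\zeta+B_2^T\eta)^Tu+\mu|u-u_k|^2\bigr]dt. \tag{11}$$

In one iteration we solve (10), find $\bar u_k(t)$ by minimizing the integrand of (11) over $V$, and compute the corresponding state $\bar x_k$. Then $p_{k+1}$ is a minimizer of $J$ on the segment $[p_k,\bar p_k]$. Every differential system, including the one giving $x_0$ from $u_0\in U$, is solved by $i$ steps of the procedure of part 3. The starting functions are bounded uniformly in $k$ and $\varepsilon$; zero will do.

Theorem 2. *Under the assumptions of parts 3 and 4, there are $\gamma,c_i>0$, independent of $k$ and $\varepsilon$, such that for small $\varepsilon$*

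$$h_k\le(1-\gamma\varepsilon)^kh_0+c_i\varepsilon^i .$$

*If $g(y,z)=g_0(y)+a^Tz$ with a constant vector $a$, the ratio $1-\gamma\varepsilon$ can be replaced by $1-\gamma$. If the differential systems are solved exactly, the term $c_i\varepsilon^i$ is absent.*

Proof. Here $c$ may depend on $i$, but not on $k$. Let $X=B_x$ be the space of continuous functions $x=(y,z)$ with the norm

$$\|x\|=\|x\|_2+|y(1)|+\varepsilon^{1/2}|z(1)| .$$

Then (1) holds, $L_u\le c$, and $\|\mathscr L\|\le c$ by Lemma 2. Moreover $L_x\le c/\varepsilon$ in general, and $L_x\le c$ if $g=g_0(y)+a^Tz$. The proof of Theorem 1 remains valid when $L$ is enlarged, so we may take $\alpha=\gamma\varepsilon$ and $\alpha=\gamma$, respectively. In both cases $\alpha L_x\le c$. By (7), it suffices to verify (3) and (4) with $\delta,\Delta\le c\varepsilon^i$.

By Lemma 2 the admissible trajectories are uniformly bounded, and $x_0$, $\bar x_k$ differ from the exact trajectories of $u_0$, $\bar u_k$ by at most $c\varepsilon^i$ in the uniform norm. This error bound is preserved under convex combinations, so it holds for all $x_k$. This proves (3), and shows that $g'$ and $f'_x$ are uniformly bounded along the iterates.

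After reversal of time, $(\zeta,\varepsilon\eta)$ solves a system of the form (9) with uniformly bounded data. By Lemma 2, both $\zeta$ and $\eta$ are therefore computed with uniform error at most $c\varepsilon^i$. This changes the integral in (11) by at most $c\varepsilon^i$ for every $u\in U$. Hence $\bar u_k$, with its exact trajectory, minimizes $J_k$ to within $2c\varepsilon^i$. Replacing that trajectory by $\bar x_k$ changes $J_k$ by at most $c\varepsilon^i$, which proves (4). For exact computations, $\delta=\Delta=0$. ∎

For $g$ linear in $z$, this also improves the ratio $1-c\varepsilon^{1/2}$ of [1] to one independent of $\varepsilon$.

**5.** To sum up, the trial point of the inexact method is the midpoint of two moves. One obeys the same bound as an exact step, and the other changes only the state, by an amount proportional to the error. The regularizing term absorbs the remainder of the first move, and the remainder of the second is quadratic in $\delta$. As long as the computed states stay where the assumptions hold and the gain of the line search is kept, this gives geometric convergence without accumulation of errors.
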